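# Convergence and Chaos in Distributionally Robust Kalman Filters via Performative Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Kalman filters solve a minimax problem at every step and build the next uncertainty set around the resulting worst case. The Kullback–Leibler (KL) filter was known to reach a steady state only for small radii. We show that it need not reach one, and we find the sharp threshold. Its worst-case map has Lipschitz constant exactly $\omega$, where $\omega-1-\log\omega$ equals the radius. The filter converges when $\omega$ times the contraction factor of the model is below one, and it can fail for any product above one. We also prove convergence at every radius for a class that includes isotropic random walks, and we exhibit chaos. For the Wasserstein filter we prove convergence at small radii and give a counterexample at each radius.

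## 1 Introduction

The Kalman filter is the basic algorithm for learning a quantity that drifts over time. Since its model is rarely exact, each update is often replaced by a distributionally robust optimization (DRO) problem. Two standard versions use a KL ball (Levy and Nikoukhah, 2013) and a Wasserstein ball (Shafieezadeh-Abadeh et al., 2018).

On an observable model, the classical filter forgets its initial covariance and settles to a constant gain. For the KL filter this is known when the radius lies below a model-dependent bound (Zorzi and Levy, 2015; Zorzi, 2017). To our knowledge, four questions have remained open.

1. Is a restriction on the radius necessary?
2. If so, what is the sharp restriction?
3. Are there natural models on which every radius is safe?
4. Does the Wasserstein filter converge?

We answer them with an idea from performative prediction. Peet-Pare et al. (2022) study repeated DRO in which each solution moves the centre of the next uncertainty set. They treat the worst-case distribution as a map of its own, assume that it magnifies distances by at most a factor $\omega$, and multiply $\omega$ into the contraction factor of ordinary retraining. A robust filter has the same feedback structure, and here $\omega$ can be computed exactly. Related work is discussed in Section A.1, and the proofs follow it.

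## 2 Background

### 2.1 Kalman Filtering

A *model* is a system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+w_t',$$
with $x_t\in\mathbb R^n$ and independent centred Gaussian noises of covariances $Q\succ0$ and $R\succ0$. We assume throughout that $(A,C)$ is observable, and we write $H=C^\top R^{-1}C$. For $V\succ0$ put $Y=(V^{-1}+H)^{-1}$ and
$$\mathcal R(V)=AYA^\top+Q,\qquad G(V)=AYC^\top R^{-1},\qquad F(V)=A-G(V)C=AYV^{-1}.$$
These are the Riccati map, the gain and the closed-loop matrix. The operator norm is written $\|\cdot\|$.

We compare covariances in the affine-invariant (Fisher–Rao) metric $d$, the Riemannian distance with local norm $\|\Delta\|_P=\|P^{-1/2}\Delta P^{-1/2}\|_F$. Its geodesics are weighted matrix geometric means, which are monotone in both endpoints. Order intervals are therefore geodesically convex (Bhatia, 2007).

### 2.2 Distributionally Robust Filtering

At time $t$ the KL filter holds a belief $\mathcal N(\hat x_t,V_t)$, which induces a nominal law for $(x_{t+1},y_t)$. It predicts $x_{t+1}$ from $y_t$ so as to minimize the worst mean squared error over the KL ball of radius $c>0$ around that law. The worst-case error covariance becomes $V_{t+1}$. Levy and Nikoukhah (2004; 2013) obtain the following recursion. Let $\psi(u)=u-\log(1+u)$.

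**Definition 2.1.** (KL filter) For $P\succ0$ with eigenvalues $p_i$, let $\theta(P)\in(0,1/\max_i p_i)$ be the unique solution of
$$\sum_{i=1}^n\psi(u_i)=2c,\qquad u_i=\frac{\theta p_i}{1-\theta p_i}.\tag{1}$$
The *worst-case map* is $\mathcal L(P)=(P^{-1}-\theta(P)I)^{-1}$. Starting from $P_0\succ0$, the filter computes
$$V_t=\mathcal L(P_t),\qquad \hat x_{t+1}=A\hat x_t+G(V_t)(y_t-C\hat x_t),\qquad P_{t+1}=T(P_t):=\mathcal R(V_t).$$

Equation (1) says that $\mathrm{KL}(\mathcal N(0,\mathcal L(P))\,\|\,\mathcal N(0,P))=c$. Define $\omega,\kappa>1$ by
$$\omega-1-\log\omega=c,\qquad \kappa-1-\log\kappa=2c.$$
The eigenvalues of $\mathcal L(P)$ are $(1+u_i)p_i$, so $P\preceq\mathcal L(P)\preceq\kappa P$.

**Definition 2.2.** (Wasserstein filter) Let $z=(x,y)$, where $x\sim\mathcal N(0,P)$ and $y=Cx+w'$. Consider estimating $x$ from $y$ in mean square against all laws within 2-Wasserstein distance $\rho>0$ of the law of $z$. This game has a saddle point consisting of a linear estimator and a centred Gaussian law (Shafieezadeh-Abadeh et al., 2018). Let $\mathcal W(P)$ be the error covariance at the saddle point. The covariance recursion is
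$$P_{t+1}=T_W(P_t):=A\mathcal W(P_t)A^\top+Q.$$

**Definition 2.3.** (convergence) A filter *converges* if its covariance recursion has a unique fixed point and every orbit approaches that point at a linear rate.

The KL recursion has the form studied by Peet-Pare et al. The map $\mathcal R$ moves the centre of the ball, and $\mathcal L$ selects the worst case within it. A steady state is the analogue of a robustly performatively stable point.

## 3 Convergence of Distributionally Robust Kalman Filters

We first quantify the sensitivity of the nominal model.

**Definition 3.1.** (cap) A *cap* is a matrix $\bar P\succ0$ with $\mathcal R(\kappa\bar P)\prec\bar P$. We write $\mathcal K=\{P:Q\preceq P\preceq\bar P\}$.

Caps exist at every radius, and every orbit enters $\mathcal K$ and stays there (Lemma A.1).

**Definition 3.2.** ($\epsilon$-sensitivity) A model is *$\epsilon$-sensitive* at radius $c$ if, for some cap,
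$$F(V)VF(V)^\top\preceq\epsilon\,\mathcal R(V)\qquad\text{for all }0\prec V\preceq\kappa\bar P.$$

Lemma A.2 supplies two values. One may always take $\epsilon=1-\lambda_{\min}(\bar P^{-1}Q)<1$. If $H\succ0$, one may also take
$$\epsilon=\frac{\sqrt{1+\Lambda}-1}{\sqrt{1+\Lambda}+1},\qquad \Lambda=\lambda_{\max}(Q^{-1}AH^{-1}A^\top).\tag{2}$$

Our first theorem gives the sensitivity of the worst case.

**Theorem 3.3.** *For all $P,P'\succ0$,*
$$d(\mathcal L(P),\mathcal L(P'))\le\omega\,d(P,P').$$
*For every $n\ge2$ and $c>0$, no smaller constant is valid.*

The next theorem shows that the product of the two sensitivities gives the threshold.

**Theorem 3.4.** *Fix any radius $c>0$.*

1. *If a model is $\epsilon$-sensitive and $\omega\epsilon<1$, then $T$ contracts $(\mathcal K,d)$ by the factor $\omega\epsilon$, and the KL filter converges.*
2. *For every $\epsilon\in(1/\omega,1)$ there is an $\epsilon$-sensitive model with $n=2$, $\|A\|<1$ and $C=I$ on which neither the covariances nor the gains have a limit, unless $P_0$ is a multiple of $I$. For all models in a neighbourhood of this one, they have no limit for Lebesgue-almost every $P_0$.*

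Thus no positive radius is safe for all models. The model in part 2 satisfies (2), so among models with $H\succ0$ the condition
$$\Lambda<\frac{4\omega}{(\omega-1)^2}$$
guarantees convergence, and its right side cannot be increased. That side is about $209$, $22.8$ and $2.73$ for $c=0.01$, $0.1$ and $1$.

The constant $\omega$ depends on the metric. In a suitable norm on inverse covariances, the worst-case map is nonexpansive at every radius. This gives a criterion that does not involve $c$.

From now on, $O$ is a planar rotation through an angle that is not a multiple of $\pi$. An *isotropic model* has $A=aO$, $C=I$, $Q=qI$ and $R=h^{-1}I$, with $a,q,h>0$.

**Theorem 3.5.** *Let $M(V)=\mathcal R(V)^{-1}AY$.*

1. *If $\|M(V)\|<1$ for all $V\succ0$, the KL filter converges at every radius. The hypothesis holds if*
$$\sigma_{\min}(A)^2\ge\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)}\qquad\text{or}\qquad \|A\|\le\lambda_{\min}(Q)\lambda_{\min}(H).$$
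2. *For isotropic models the hypothesis is also necessary. The filter converges at every radius if and only if $a\le a^2+qh$.*

When $Q=qI$, it therefore suffices that $\sigma_{\min}(A)\ge1$, and part 2 shows that the constant $1$ is optimal. The same argument covers online regression with drifting weights, where $C$ changes at each step.

**Corollary 3.6.** *Let $A=I$ and $Q=qI$, and let $H_t\succeq0$ vary with time. Suppose that $\|H_t\|\le\bar h$ and $\sum_{s=t}^{t+\ell-1}H_s\succeq h_0I$ for all $t$, where $h_0>0$. At every radius, the covariances of any two runs of the KL filter approach each other exponentially fast.*

Replacing the KL ball by a Wasserstein ball does not remove the instability.

**Theorem 3.7.**

1. *For every model there is $\rho_0>0$ such that the Wasserstein filter converges for all $\rho<\rho_0$.*
2. *For every $\rho>0$ there is an isotropic model with $a<1$ on which its covariances have no limit, unless $P_0$ is a multiple of $I$.*

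## 4 Examples

**Example 4.1.** (KL filter) For Theorem 3.4(2), take the isotropic model with
$$h=1,\qquad a^2=\frac{1-v_*^2}{\omega},\qquad q=\frac{v_*^2}{\omega},\qquad\text{where } v_*=\frac{1-\epsilon}{1+\epsilon}.$$
The adversary spends more of its budget on the direction that is already less certain. When $\omega\epsilon>1$, a small asymmetry grows faster than the observations remove it. The matrix $A$ then rotates the resulting ellipse forever.

**Example 4.2.** (Wasserstein filter) For Theorem 3.7(2), take the isotropic model with
$$R=rI,\qquad r=\frac{21\rho^2}{832},\qquad q=\frac r{80},\qquad a^2=\frac{99}{100}\cdot\frac{21}{500}.$$

The behaviour can be much less regular than a rotation.

**Theorem 4.3.** *Let*
$$A=\frac1{\sqrt{200}}\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad C=I,\qquad Q=\operatorname{diag}(1,\tfrac14),\qquad R=100I.$$
*For all sufficiently large $c$, the KL recursion has periodic orbits of every period and is chaotic in the sense of Li and Yorke.*

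## 5 Conclusion

Recursive robust filters need not reach a steady state, even on stable models with every coordinate measured. For the KL filter, separating the sensitivity of the worst case from that of the model gives a sharp threshold, and a change of norm gives convergence at every radius on a natural class.

The threshold is sharp over the class of $\epsilon$-sensitive models, although an individual model may converge beyond it. We have not treated the boundary $\omega\epsilon=1$ or singular $Q$, and our Wasserstein radius $\rho_0$ is not explicit.

## A Appendix

### A.1 Related Work

The closest results are those of Zorzi and Levy (2015) and Zorzi (2017). They prove convergence of the KL filter and its relatives at sufficiently small radii, using the contraction analysis of risk-sensitive filters in Levy and Zorzi (2016). Yi and Zorzi (2022) treat degenerate noise, which we do not. Jang et al. (2025) give sufficient conditions for convergence of a different Wasserstein filter, with separate balls for the state and the measurement noise. We know of no earlier counterexample or sharp threshold for the two recursions studied here.

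Another line of work places one ball around the law of the whole noise sequence (Kargin et al., 2024; arXiv:2612.42931). That ball is never recentred, so the feedback studied here is absent.

Contraction of retraining is due to Perdomo et al. (2020), and the extra factor for the worst case to Peet-Pare et al. (2022). Piliouras and Yu (2023) find Li–Yorke chaos in multi-agent performative prediction.

Several of our tools are classical. Contraction of $\mathcal R$ in the metric $d$ is due to Bougerol (1993). Coefficients of the form (2) appear in Liverani and Wojtkowski (1994) and Lee and Lim (2008). Our caps come from the fading-memory filter (Sorenson and Sacks, 1971). The norm in Lemma A.3 is a variant of the span seminorm of dynamic programming.

### A.2 The Riccati Map

We use two standard facts (Anderson and Moore, 1979). First, $D\mathcal R(V)[\Delta]=F(V)\Delta F(V)^\top$. Second, for every matrix $G$,
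$$\mathcal R(V)\preceq(A-GC)V(A-GC)^\top+GRG^\top+Q,\tag{3}$$
with equality at $G=G(V)$. Hence $\mathcal R$ is monotone, and $\mathcal R(sV)\preceq s\mathcal R(V)$ for $s\ge1$.

**Lemma A.1.** *A cap exists at every radius. For any cap, $T(\mathcal K)\subseteq\mathcal K$ and every orbit enters $\mathcal K$.*

*Proof.* By observability, there is $G_0$ such that $F_0=A-G_0C$ is nilpotent. Set
$$\bar P=\sum_{j=0}^{n-1}\kappa^jF_0^j\,(2Q+G_0RG_0^\top)\,(F_0^j)^\top.$$
Then (3) gives $\mathcal R(\kappa\bar P)\preceq\bar P-Q$, so $\bar P$ is a cap.

For any cap, choose $\zeta<1$ with $\mathcal R(\kappa\bar P)\preceq\zeta\bar P$. If $P\preceq s\bar P$ with $s\ge1$, then
$$Q\preceq T(P)\preceq\mathcal R(s\kappa\bar P)\preceq s\zeta\bar P.$$
Both remaining claims follow. ∎

**Lemma A.2.** *Both values of $\epsilon$ given after Definition 3.2 are valid.*

*Proof.* Let $\delta=\lambda_{\min}(\bar P^{-1}Q)$. For $V\preceq\kappa\bar P$ we have $Q\succeq\delta\bar P\succeq\delta\mathcal R(V)$. The equality case of (3) gives
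$$FVF^\top\preceq\mathcal R(V)-Q\preceq(1-\delta)\mathcal R(V).$$

Now let $H\succ0$ and take $\epsilon$ from (2), so that $(1-\epsilon)^2\Lambda=4\epsilon$. Put $Z=Y-\frac{1-\epsilon}2H^{-1}$. Expanding $ZHZ\succeq0$ gives $(1-\epsilon)Y-YHY\preceq\frac{(1-\epsilon)^2}4H^{-1}$. Since $V^{-1}=Y^{-1}-H$,
$$FVF^\top=A(Y-YHY)A^\top\preceq\epsilon AYA^\top+\tfrac{(1-\epsilon)^2}4\Lambda Q=\epsilon\,\mathcal R(V).\qquad∎$$

### A.3 Sensitivity of the Worst Case

**Proof of Theorem 3.3.** It suffices to bound the derivative of $\mathcal L$ in the local norms. The left side of (1) equals
$$\operatorname{tr}\big((I-\theta P)^{-1}-I\big)+\log\det(I-\theta P).$$
This expression is smooth and has positive derivative in $\theta$, so $\theta(P)$ is smooth.

By orthogonal equivariance we may take $P=\operatorname{diag}(p_i)$, with $p_1$ largest. For a symmetric perturbation $\Delta$, put
$$\tilde\Delta=P^{-1/2}\Delta P^{-1/2},\qquad \delta_i=\tilde\Delta_{ii},\qquad \eta=D\theta[\Delta]/\theta.$$
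Differentiating the constraint gives $\sum_iu_i^2(\delta_i+\eta)=0$. With $V=\mathcal L(P)$,
$$D\mathcal L[\Delta]=VP^{-1}\Delta P^{-1}V+\eta\theta V^2.$$
Since $\theta V_{ii}=u_i$,
$$\big(V^{-1/2}D\mathcal L[\Delta]V^{-1/2}\big)_{ij}=\sqrt{(1+u_i)(1+u_j)}\,\tilde\Delta_{ij}+\eta u_i\mathbf 1_{i=j}.\tag{4}$$
Thus each off-diagonal entry is rescaled separately. The diagonal is mapped by
$$\delta\mapsto(I+\Pi U)\delta,\qquad U=\operatorname{diag}(u_i),\qquad \Pi=I-uu^\top/|u|^2.\tag{5}$$

For $n=1$ this is the identity, so let $n\ge2$ and $\xi=(\sum_{i\ge2}u_i^2)^{1/2}$. The function $\psi(t)/t^2=\int_0^1\frac{s}{1+st}\,ds$ is decreasing, so $\psi(\xi)\le\sum_{i\ge2}\psi(u_i)$. Convexity of $\psi$ and (1) give $\psi(\frac{u_1+\xi}2)\le c$, that is,
$$\frac{u_1+\xi}2\le\omega-1.\tag{6}$$

For $i\ne j$ we have $u_i+u_j\le u_1+\xi$. By the arithmetic–geometric mean inequality, the off-diagonal factors in (4) are at most $\omega$.

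For the diagonal, $\|\Pi U\|=\|U\Pi\|$ is the maximum of $|Uz|$ over unit vectors $z\perp u$. We claim that $|Uz|^2\le u_1\xi$ for such $z$. If $\xi\ge u_1$, this follows from $|Uz|\le u_1$. If $\xi<u_1$, orthogonality and Cauchy–Schwarz give $u_1^2z_1^2\le\xi^2(1-z_1^2)$, so $z_1^2\le\xi^2/(u_1^2+\xi^2)$. Therefore
$$|Uz|^2\le u_1^2z_1^2+\xi^2(1-z_1^2)\le\frac{2u_1^2\xi^2}{u_1^2+\xi^2}\le u_1\xi.$$
By (6), $\|I+\Pi U\|\le1+\sqrt{u_1\xi}\le\omega$. This proves the upper bound.

For sharpness take $P=\operatorname{diag}(1,1,s,\dots,s)$ and let $s\to0$. Then $u_1=u_2\to\omega-1$, so the $(1,2)$ factor in (4) tends to $\omega$. ∎

For a symmetric matrix $\Delta$, define
$$\|\Delta\|_{\rm sp}=\max(\lambda_{\max}(\Delta),0)+\max(\lambda_{\max}(-\Delta),0).$$
This is the length of the smallest interval containing $0$ and the spectrum of $\Delta$. It is a norm, since it is sublinear, even, and at least $\|\Delta\|$. For every matrix $M$,
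$$\|M\Delta M^\top\|_{\rm sp}\le\|M\|^2\|\Delta\|_{\rm sp}.\tag{7}$$

**Lemma A.3.** *At every radius, and for all $P,P'\succ0$,*
$$\|\mathcal L(P')^{-1}-\mathcal L(P)^{-1}\|_{\rm sp}\le\|P'^{-1}-P^{-1}\|_{\rm sp}.$$

*Proof.* Let $\Delta=P'^{-1}-P^{-1}$, and let $[-\beta,\alpha]$ be the smallest interval containing $0$ and its spectrum. Let $j_i,j_i'$ be the ordered eigenvalues of $P^{-1},P'^{-1}$, and let $\theta,\theta'$ be the two multipliers. Note that $u_i=\theta/(j_i-\theta)$.

Weyl's inequality gives $j_i'\le j_i+\alpha$. If $\theta'>\theta+\alpha$, then $\theta'>\theta$ and $0<j_i'-\theta'<j_i-\theta$. Every $u_i'$ would then exceed $u_i$, contradicting (1). Hence $\theta'-\theta\le\alpha$, and by symmetry $s:=\theta'-\theta\in[-\beta,\alpha]$.

The matrix to be bounded is $\Delta-sI$. Its spectrum lies in $[-\beta-s,\alpha-s]$, an interval that contains $0$ and has length $\alpha+\beta$. ∎

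### A.4 Proofs for the KL Filter

One lemma handles the isotropic counterexamples for both filters.

**Lemma A.4.** *Let $S$ be a continuous map on $2\times2$ positive definite matrices, with $S(P)\succeq qI$ for some $q>0$. Suppose that for every spectral decomposition $P=\sum_ip_ie_ie_i^\top$,*
$$S(P)=\sum_i f(p_i,k(P))\,(Oe_i)(Oe_i)^\top.$$
*Here $k$ is continuous, $f$ is $C^1$ on an open set, and each $f(\cdot,k)$ is defined on an interval and has positive derivative. Suppose that exactly one multiple $p_*I$ of the identity is fixed by $S$, and that $\partial_pf(p_*,k(p_*I))>1$. Then $p_*I$ is the only fixed point, and no orbit that starts with distinct eigenvalues has a limit.*

*Proof.* If $p_1>p_2$, the top eigenspace of $S(P)$ is spanned by $Oe_1$, which is not parallel to $e_1$. So $P$ is not fixed.

Let $\gamma_t$ be the eigenvalue gap along an orbit with $\gamma_0>0$. By the mean value theorem,
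$$\gamma_{t+1}=\partial_pf(\tilde p_t,k(P_t))\,\gamma_t$$
for some $\tilde p_t$ between the eigenvalues of $P_t$. Hence $\gamma_t>0$ for all $t$.

A limit of the orbit would be a fixed point, and so would equal $p_*I$. The factor multiplying $\gamma_t$ would then eventually exceed one, contradicting $\gamma_t\to0$. ∎

On an isotropic model, $T$ has this form with $k=\theta$ and
$$f(p,\theta)=\phi\Big(\frac p{1-\theta p}\Big),\qquad \phi(v)=\frac{a^2v}{1+hv}+q.$$
For $n=2$, equation (1) gives $\mathcal L(pI)=\omega pI$. The ratio $\phi(\omega p)/p$ decreases strictly from $\infty$ to $0$, so exactly one multiple $p_*I$ is fixed. Writing $v=\omega p_*$ and $y=v/(1+hv)$, we have at this point
$$\partial_pf=\frac{\omega^2a^2}{(1+hv)^2}=\Big(\frac{ay}{a^2y+q}\Big)^2.\tag{8}$$

We also use a consequence of the stable manifold theorem (Lee et al., 2019). Suppose that a $C^1$ map of an open subset of Euclidean space into itself has everywhere invertible derivative. Then the points whose orbits converge to a fixed point with Jacobian spectral radius above one form a null set.

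**Proof of Theorem 3.4.** *Part 1.* For $V\preceq\kappa\bar P$, Definition 3.2 says that $\|\mathcal R(V)^{-1/2}FV^{1/2}\|^2\le\epsilon$. Hence
$$\|D\mathcal R(V)[\Delta]\|_{\mathcal R(V)}\le\epsilon\|\Delta\|_V.$$
On $\mathcal K$ we have $\mathcal L(P)\preceq\kappa\bar P$, so Theorem 3.3 bounds the derivative of $T$ there by $\omega\epsilon$. Since $\mathcal K$ is compact, invariant and geodesically convex, $T$ is a contraction of it. Banach's theorem and Lemma A.1 give convergence.

*Part 2.* Take Example 4.1. It has $a<1$ and $\Lambda=a^2/q=4\epsilon/(1-\epsilon)^2$, so it is $\epsilon$-sensitive by (2). Moreover,
$$\phi(v_*)=\frac{(1-v_*)v_*+v_*^2}{\omega}=\frac{v_*}\omega,$$
so $p_*=v_*/\omega$. By (8),
$$\partial_pf=\omega\,\frac{1-v_*}{1+v_*}=\omega\epsilon>1.$$
Lemma A.4 shows that $p_*I$ is the only fixed point, and that $P_t$ has no limit unless $P_0$ is a multiple of $I$.

Next we perturb the model. For traceless $\Delta$, equation (4) gives $DT(p_*I)[\Delta]=\omega\epsilon\,O\Delta O^\top$. The Jacobian at $p_*I$ therefore has spectral radius above one.

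A cap remains a cap for nearby models, so by Lemma A.1 their fixed points lie in a common compact set of positive definite matrices. As the model tends to Example 4.1, these fixed points can accumulate only at $p_*I$. Hence, on a small enough neighbourhood, all of them have Jacobian spectral radius above one.

We may assume that $A$ and $C$ are invertible on this neighbourhood. Then $F$ is invertible, and so is $D\mathcal R$. The nonzero eigenvalues of $\Pi U$ are those of $\Pi U\Pi\succeq0$, so (4) and (5) show that $D\mathcal L$ is invertible. By the cited theorem, the initial conditions of convergent orbits form a null set.

Finally, when $A$ and $C$ are invertible, $G(V)=AYC^\top R^{-1}$ is a continuous injective function of $V$. The matrices $V_t$ eventually lie in the compact set $\{Q\preceq V\preceq\kappa\bar P\}$. A limit of the gains would thus give a limit of $V_t$, and so of $P_{t+1}=\mathcal R(V_t)$. ∎

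**Proof of Theorem 3.5.** *Part 1.* The map $\Omega\mapsto\mathcal R(\Omega^{-1})^{-1}$ has derivative $\Delta\mapsto M\Delta M^\top$, where $M=M(\Omega^{-1})$. Fix a radius and a cap. For $P\in\mathcal K$, the matrix $\mathcal L(P)^{-1}$ lies in the compact convex set
$$\{\Omega:(\kappa\bar P)^{-1}\preceq\Omega\preceq Q^{-1}\}.$$
On this set $\|M\|$ has a maximum $m<1$. By (7) and Lemma A.3, for $P,P'\in\mathcal K$,
$$\|T(P')^{-1}-T(P)^{-1}\|_{\rm sp}\le m^2\|P'^{-1}-P^{-1}\|_{\rm sp}.$$
Banach's theorem and Lemma A.1 give convergence.

Under the first sufficient condition, $A$ is invertible. With $Z=Q^{-1/2}AYA^\top Q^{-1/2}\succ0$,
$$M=Q^{-1/2}(Z+I)^{-1}Z\,Q^{1/2}A^{-\top}.$$
Since $\|(Z+I)^{-1}Z\|<1$, we get $\|M\|<1$. Under the second condition, either $A=0$ and $M=0$, or $H\succ0$ and
$$\|M\|\le\frac{\|A\|\,\|Y\|}{\lambda_{\min}(Q)}<\frac{\|A\|}{\lambda_{\min}(Q)\lambda_{\min}(H)}\le1.$$

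*Part 2.* On an isotropic model, the singular values of $M$ are $ay/(a^2y+q)$, where $y\in(0,1/h)$ runs over the eigenvalues of $Y$. This expression increases strictly towards $a/(a^2+qh)$. The hypothesis of part 1 thus holds exactly when $a\le a^2+qh$.

Suppose instead that $a>a^2+qh$, and let $c\to\infty$. In (8) we have $v=\omega p_*\ge\omega q\to\infty$, so $y\to1/h$. Hence $\partial_pf>1$ for large $c$, and Lemma A.4 rules out convergence. ∎

**Proof of Corollary 3.6.** Put $J_t=P_t^{-1}$ and $X_t=V_t^{-1}+H_t$. For $t\ge1$ we have $J_t/\kappa\preceq V_t^{-1}\preceq I/q$. Therefore
$$J_{t+1}=X_t(I+qX_t)^{-1}\succeq b\,(J_t+H_t),\qquad b=\frac1{\kappa(2+q\bar h)}<1.$$
Iterating $\ell$ times gives $J_t\succeq b^\ell h_0I$ for all $t>\ell$, in either run.

Here $M=(I+q(V^{-1}+H_t))^{-1}$. Along the segment joining the two values of $V_t^{-1}$, its norm is thus at most $(1+qb^\ell h_0/\kappa)^{-1}<1$. By (7) and Lemma A.3, the difference between the two values of $J_t$ decays exponentially. The lower bound on $J_t$ transfers this to $P_t$. ∎

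**Proof of Theorem 4.3.** We use the theorem of Li and Yorke (1975). If a continuous self-map $f$ of an interval has a point with $f^3(z)\le z<f(z)<f^2(z)$, then it has periodic points of every period and an uncountable scrambled set.

In the given model, $T$ maps $\operatorname{diag}(1,p)$ to $\operatorname{diag}(1,f_c(p))$, where
$$f_c(p)=\frac14+\frac1{200}\left(\frac1{1-\theta+\frac1{100}}+\frac1{\frac1p-\theta+\frac1{100}}\right),\qquad \theta=\theta(\operatorname{diag}(1,p)).$$
This is a continuous self-map of $[\frac14,\frac54]$. By (1), the larger $u_i$ is at least $\omega-1$, so
$$0<\min(1,1/p)-\theta\le1/\omega.$$
As $c\to\infty$, the map $f_c$ therefore converges uniformly to
$$f_\infty(p)=\frac34+\frac1{2+200\,|1-1/p|}.$$
Under $f_\infty$,
$$\tfrac{100}{101}\mapsto1\mapsto\tfrac54\mapsto\tfrac34+\tfrac1{42}<\tfrac{100}{101}.$$
The Li–Yorke inequalities hold strictly at $z=\frac{100}{101}$, so they hold for $f_c$ when $c$ is large. ∎

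### A.5 Proofs for the Wasserstein Filter

We first give a certificate for the saddle point. The form of the worst case is that of Shafieezadeh-Abadeh et al. (2018). Let $\Sigma\succ0$ be the covariance of $z=(x,y)$. For a matrix $K$ and a number $\mu>0$, put
$$B=[\,I,\ -K\,],\qquad N=I-\mu BB^\top,\qquad z'=(x',y')=z+\mu B^\top N^{-1}Bz.$$

**Lemma A.5.** *Suppose that $N\succ0$ and*
$$PC^\top-K(CPC^\top+R)=\mu B\Sigma B^\top N^{-1}K,\qquad \mu\,\big(\mathbb E|B^\top N^{-1}Bz|^2\big)^{1/2}=\rho.\tag{9}$$
*Then the estimator $y\mapsto Ky$ and the law of $z'$ form the unique saddle point, with estimators identified almost everywhere. In particular, $\mathcal W(P)=N^{-1}B\Sigma B^\top N^{-1}$.*

*Proof.* We have $Bz'=N^{-1}Bz$ and $y'=y-\mu K^\top N^{-1}Bz$. The first equation in (9) says that $Bz'=x'-Ky'$ is uncorrelated with $y'$. Since $z'$ is a nondegenerate Gaussian, $Ky'$ is the conditional mean of $x'$. It is thus the unique best response to the law of $z'$.

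The second equation says that $\mathbb E|z'-z|^2=\rho^2$, so the law of $z'$ lies in the ball. Because $N\succ0$, the function $\zeta\mapsto|B\zeta|^2-|\zeta-z|^2/\mu$ is strictly concave, and its maximizer is $z'$. Any law in the ball can be realized by a random vector $\zeta$ with $\mathbb E|\zeta-z|^2\le\rho^2$. Hence $\mathbb E|B\zeta|^2\le\mathbb E|Bz'|^2$, with equality only if $\zeta=z'$ almost surely.

The two strategies are unique best responses to each other. Saddle points of a zero-sum game are interchangeable, so there is no other. ∎

**Proof of Theorem 3.7.** *Part 1.* Choose $K_0$ such that $F_0=A(I-K_0C)$ has spectral radius below one. The classical steady-state filter gain is such a matrix. Put $B_0=[I,-K_0]$, and choose $s>0$ so that $\sqrt{1+s}\,F_0$ also has spectral radius below one.

Under the worst-case law, the conditional mean has error covariance at most that of the estimator $K_0y$. Coupling that law to $z$ and applying Young's inequality gives
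$$\mathcal W(P)\preceq(1+s)B_0\Sigma B_0^\top+(1+s^{-1})\rho^2\|B_0\|^2I.$$
Here $B_0\Sigma B_0^\top=(I-K_0C)P(I-K_0C)^\top+K_0RK_0^\top$. So there is a fixed $Z\succeq Q$ such that, for all $P$ and all $\rho\le1$,
$$Q\preceq T_W(P)\preceq(1+s)F_0PF_0^\top+Z.$$
Let $\bar P$ solve $\bar P=(1+s)F_0\bar PF_0^\top+2Z$. As in Lemma A.1, the set $\mathcal K=\{Q\preceq P\preceq\bar P\}$ is invariant, and every orbit enters it.

At $\rho=0$, system (9) is solved by $\mu=0$ and $K=PC^\top(CPC^\top+R)^{-1}$. Its Jacobian in $(K,\mu)$ at this solution is block triangular with invertible diagonal blocks. The implicit function theorem gives a smooth solution near each $(P,0)$ with $P\in\mathcal K$. For small $\rho>0$ this solution has $\mu>0$ and $N\succ0$, so it represents $\mathcal W$ by Lemma A.5.

By compactness, $T_W\to\mathcal R$ in $C^1$ on $\mathcal K$ as $\rho\to0$. Since $FPF^\top\preceq\mathcal R(P)-Q$, the derivative of $\mathcal R$ has local norm uniformly below one on $\mathcal K$. The same holds for $T_W$ when $\rho$ is small, so $T_W$ contracts $(\mathcal K,d)$.

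*Part 2.* Let $C=I$ and $R=rI$. Rotating $x$ and $y$ together, we may take $P=\operatorname{diag}(p_1,p_2)$. We seek $K=\operatorname{diag}(g_1,g_2)$ and $\mu=k/(1+k)$ with $k>0$. In each coordinate $N=(1-kg^2)/(1+k)$, and the first equation in (9) reads
$$\big(p(1-g)-gr\big)(1-kg^2)=kg\big((1-g)^2p+g^2r\big).$$
This simplifies to $p(1-g)(1-kg)=gr$. Writing $v$ for the corresponding diagonal entry of $N^{-1}B\Sigma B^\top N^{-1}$, we obtain
$$p=\frac{gr}{(1-g)(1-kg)},\qquad v=\frac{(1+k)^2gr}{(1-kg)(1-kg^2)}.\tag{10}$$
On $0<g<\min(1,1/k)$ we have $kg^2<1$, both expressions have positive derivative in $g$, and $p$ ranges over $(0,\infty)$. So (10) defines a smooth function $v(p,k)$ with $\partial_pv>0$.

The second equation in (9) becomes
$$\mu^2\sum_i(1+g_i^2)\,v(p_i,k)=\rho^2.\tag{11}$$
Its left side is jointly continuous in $(p_1,p_2,k)$ and tends to $0$ as $k\to0$. It tends to $\infty$ as $k\to\infty$, because $g<1/k$ and $v\ge(1+k)^2(1-g)p$. Hence a root exists.

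By Lemma A.5, all roots give the same $K$, and then (10) gives the same $k$. The root $k(P)$ is therefore unique. It is continuous in $P$, since the left side of (11) crosses $\rho^2$ there. Thus $T_W$ has the form required by Lemma A.4, with $f(p,k)=a^2v(p,k)+q$.

Next we show that at most one multiple of $I$ is fixed. If $\mathcal W(pI)=vI$, then
$$\sqrt v=\min_{g\in\mathbb R}\Big\{\sqrt{(1-g)^2p+g^2r}+\rho\sqrt{(1+g^2)/2}\Big\}.$$
Indeed, "$\le$" follows from Minkowski's inequality applied to the estimator $gy$ under the worst-case law. Equality holds at the saddle point, by (11) and the identity $Bz'=Bz+\mu(1+g^2)Bz'$. It follows that $v/p$ is nonincreasing in $p$. So $(a^2v+q)/p$ is strictly decreasing and equals one at most once.

Now take Example 4.2. At $k=4$ and $g=1/5$, equation (10) gives
$$p_*=\frac{5r}4,\qquad v=\frac{500}{21}\,p_*.$$
The left side of (11) is $2\cdot\frac{16}{25}\cdot\frac{26}{25}\,v=\frac{832}{21}r=\rho^2$, so $k(p_*I)=4$. Also $a^2v=\frac{99}{100}p_*$ and $q=\frac1{100}p_*$, so $p_*I$ is fixed.

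Finally, at this point
$$\partial_g\log p=5+\tfrac54+20=\tfrac{105}4,\qquad \partial_g\log v=5+20+\tfrac{40}{21}=\tfrac{565}{21}.$$
Therefore
$$\partial_pf=\frac{a^2v}{p_*}\cdot\frac{565/21}{105/4}=\frac{99}{100}\cdot\frac{452}{441}>1.$$
Lemma A.4 completes the proof. ∎
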